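# A Dichotomy for the Valued Workflow Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the policy and constraints of a workflow cannot all be respected, one can charge for each violation and seek the cheapest assignment of users to steps. Crampton, Gutin and Karapetyan introduced this problem, Valued WSP, and solved it in time $O^*(2^{k\log k})$ for $k$ steps and user-independent constraints. We ask which penalties are responsible for this cost.

Fix any finite set of user-independent penalties, allow them to be scaled, and allow arbitrary authorisation weights. If every penalty is a sum of separate charges to the users involved, then the problem has an $O^*(3^k)$-time algorithm and a linear programming formulation of size $O^*(3^k)$. In every other case, we prove unconditionally that exact linear formulations need $2^{(1-o(1))k\log k}$ inequalities for some workflows with $k$ steps and $k$ users. In these cases we also reduce Max-Cut on $(1-o(1))k\log k$ vertices to the problem with $k$ steps. The hard cases form a strict hierarchy of expressive power, indexed by a degree. For degree two and polynomially bounded weights, we give an $O^*(2^{0.8k\log k})$-time algorithm.

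## 1 Introduction

A workflow specification says who may perform each step of a business process and restricts how steps may be shared among users. These requirements can conflict. In the *valued workflow satisfiability problem* (Valued WSP) of Crampton, Gutin and Karapetyan [8], violations have weights, and the task is to find an assignment of least total weight.

For user-independent constraints, their algorithm examines every *pattern*, that is, every partition of the $k$ steps into sets performed by a single user. This takes time $O^*(2^{k\log k})$. Logarithms are binary, and $O^*$ hides factors polynomial in the input size.

Two results suggested that this bound is optimal, one based on the Exponential Time Hypothesis [6] and one on its strong form [15]. Recent preprints report that the hypothesis is false [5, 23]. Moreover, both reductions choose their own constraints. They do not tell an organisation whether the penalties it actually uses are expensive to optimise.

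In this paper we classify all finite sets $\Gamma$ of user-independent penalties, when penalties may be scaled and authorisation weights are arbitrary. Each such set has a *degree*, which measures how many blocks of a pattern interact. Degree at most one means that every penalty is a sum of charges to individual blocks. With $n$ users and $\nu=\min\{k,n\}$, our contributions are as follows.

- **A dichotomy for linear programs** (Theorem 2). If the degree is at most one, there are exact linear formulations of size $n3^k$. Otherwise, for large $\nu$, some workflows need size $2^{k\log\nu-O(k\sqrt{\log\nu})}$, while listing all patterns gives size $O(kn\,2^{k\log\nu})$. No complexity hypothesis is used.
- **A reduction that preserves the exponent** (Theorem 3). If the degree is at least $d\ge2$, then an $O^*(2^{ck\log k})$-time algorithm would solve Max-$d$-SAT on $N$ variables in time $O^*(2^{(c+o(1))N})$. If the degree is at most one, time $O^*(3^k)$ suffices.
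- **A faster algorithm** (Theorem 4). For polynomially bounded weights, every finite $\Gamma$ admits some $c<1$. In degree two, any $c>\mu/3$ will do, where $\mu$ is the exponent of matrix multiplication. Any $c<\mu/3$ would improve Williams's bound for Max-Cut [27].
- **A strict hierarchy** (Theorems 1 and 5). For $d\ge2$, workflows with $k$ steps and $k$ users can express all degree-$d$ polynomials in $(1-o(1))k\log k$ Boolean variables if and only if $\Gamma$ has degree at least $d$.

The at-most-3 and at-least-3 penalties used in the experiments of [8] both have degree two, so either of them alone lies on the hard side.

Section 2 defines the problem and the degree. Section 3 contains the main construction, from which Section 4 derives the dichotomy. Section 5 gives the algorithm and the converse to the construction, and Section 6 treats counting constraints. We finish with related work and some remaining questions.

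## 2 Background and Problem Statement

We first state Valued WSP for a fixed set of penalties. We then define the degree of a penalty and the linear programs to which our lower bound applies. We write $[r]=\{1,\dots,r\}$, and $\mathbf 1[\cdot]$ for the indicator of a statement.

### 2.1 Valued WSP

Let $S$ be a set of $k$ steps and $U$ a set of $n$ users. A *plan* is a function $\pi:S\to U$. Its *pattern* is the partition of $S$ into the non-empty sets $\pi^{-1}(u)$. Let $\Pi_r$ be the set of partitions of $[r]$.

**Definition 1.** A *penalty* of arity $r$ is a function $f:\Pi_r\to\mathbb Z_{\ge0}$. A *language* $\Gamma$ is a finite set of penalties. A *constraint* $c$ consists of a penalty $f\in\Gamma$ and a tuple $(s_1,\dots,s_r)$ of distinct steps. Its value $f_c(\pi)$ is $f(P)$, where $i$ and $j$ share a block of $P$ exactly when $\pi(s_i)=\pi(s_j)$. A *$\Gamma$-schema* is a triple $(S,U,C)$, where $C$ is a set of $m$ constraints.

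A *weighting* gives each constraint a multiplier $\lambda_c\in\mathbb Z_{\ge0}$. It also specifies a set-authorisation function $\omega:2^S\times U\to\mathbb Z_{\ge0}$ with $\omega(\emptyset,u)=0$. The weight of a plan is
$$w(\pi)=w_C(\pi)+w_A(\pi)=\sum_{c\in C}\lambda_cf_c(\pi)+\sum_{u\in U}\omega(\pi^{-1}(u),u).$$
As in [8], algorithms may evaluate $\omega$ in polynomial time.

> **Valued WSP($\Gamma$)**
> *Input:* A $\Gamma$-schema and a weighting.
> *Output:* A plan of minimum weight.

Our lower bounds use only the simplest authorisation weights. Given a policy $A\subseteq S\times U$, a weighting is *$A$-flat* if, for some integer $M\ge0$,
$$\omega(T,u)=M\cdot|\{s\in T:(s,u)\notin A\}|.$$
A plan is *authorised* if $(s,\pi(s))\in A$ for every step $s$.

Throughout, $\nu=\min\{k,n\}$. Hidden constants, and the meaning of "sufficiently large", may depend on $\Gamma$.

### 2.2 The Degree of a Penalty

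Write $Q\preceq P$ if every block of $Q$ lies within a block of $P$. By Möbius inversion, a penalty has a unique expansion
$$f(P)=\sum_{Q\in\Pi_r}\hat f(Q)\,\mathbf 1[Q\preceq P],\tag{1}$$
and the coefficients $\hat f(Q)$ are integers.

**Definition 2.** The *degree* of $f$ is the largest number of non-singleton blocks in a partition $Q$ with $\hat f(Q)\ne0$, or zero if $f=0$. The degree of a language is the largest degree of its members. A penalty is *additive* if $f(P)=\sum_{B\in P}g(B)$ for some rational-valued function $g$ on the non-empty subsets of $[r]$.

**Proposition 1.** *A penalty is additive if and only if its degree is at most one.*

*Proof.* The functions $B\mapsto\mathbf 1[T\subseteq B]$, for non-empty $T\subseteq[r]$, span all functions on non-empty subsets. Hence the additive functions are spanned by the functions $P\mapsto\sum_{B\in P}\mathbf 1[T\subseteq B]$. These are exactly the functions $\mathbf 1[Q\preceq P]$ in which $Q$ has at most one non-singleton block. ∎

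The degree can be tested locally. A *$d$-switch* is a partition $Q\in\Pi_r$ together with elements $p_1,\dots,p_d$ taken from distinct non-singleton blocks. For $I\subseteq[d]$, obtain $Q_I$ from $Q$ by making $p_i$ a singleton for every $i\notin I$. The *difference* of $f$ at the switch is
$$\Delta=\sum_{I\subseteq[d]}(-1)^{d-|I|}f(Q_I).$$

**Lemma 1.** *For $d\ge1$, we have $\deg f\ge d$ if and only if $f$ has non-zero difference at some $d$-switch.*

*Proof.* Fix a switch. For $R\preceq Q$, let $I_R$ be the set of $i$ such that $p_i$ is not a singleton in $R$. Then $R\preceq Q_I$ exactly when $I_R\subseteq I$. Substituting (1) and cancelling gives
$$\Delta=\sum_{R\preceq Q,\ I_R=[d]}\hat f(R).$$
Every $R$ in this sum has at least $d$ non-singleton blocks. So $\Delta=0$ if $\deg f<d$.

Conversely, let $\deg f\ge d$. Choose $Q$ minimal under $\preceq$ among the partitions with at least $d$ non-singleton blocks and $\hat f(Q)\neq0$. Any $d$-switch on $Q$ then has $\Delta=\hat f(Q)\ne0$. ∎

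### 2.3 Linear Formulations

In the mixed integer program of [8], the weights appear only in the objective. We consider linear programs with the same property, using the standard model of [2, 3].

**Definition 3.** A *linear formulation* of a schema consists of a polyhedron $K$, a point $\xi_\pi\in K$ for each plan $\pi$, and an affine function $\psi_w$ for each weighting $w$, such that
$$\psi_w(\xi_\pi)=w(\pi)\ \text{ for all }\pi,\qquad \min_{\xi\in K}\psi_w(\xi)=\min_\pi w(\pi).$$
Its *size* is the number of inequalities describing $K$. Variables and equations are not counted.

The polyhedron may depend on the schema in any way, and need not be efficiently constructible.

## 3 Encoding Polynomials with a Single Penalty

In this section we show that any one penalty of degree $d\ge2$ can express all polynomials of degree $d$, using almost all the information that a pattern can hold.

A *polynomial of degree at most $d$ on $[q]^N$* is an integer combination $G$ of products of at most $d$ indicators $\mathbf 1[x_i=a]$. We write $\|G\|$ for the sum of the absolute values of its coefficients.

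**Theorem 1.** *Let $f$ be a penalty and let $2\le d\le\deg f$. Let $\nu=\min\{k,n\}$ be sufficiently large, and let $q$ be a power of two with $2\le q\le2^{\sqrt{\log\nu}}$. There is an integer $N$ with*
$$N\log q\ \ge\ k\log\nu-O\big(k\log(q\log\nu)\big)$$
*for which the following holds. There are an $\{f\}$-schema with $k$ steps, $n$ users and $k^{O(1)}$ constraints, a policy $A$, a constant $\alpha>0$, and distinct plans $\pi_x$ for $x\in[q]^N$, such that every polynomial $G$ of degree at most $d$ on $[q]^N$ has an $A$-flat weighting with these properties:*

1. *$w(\pi_x)=\alpha G(x)+\beta$ for all $x$, where $\beta$ does not depend on $x$;*
2. *every optimal plan is one of the plans $\pi_x$;*
3. *the multipliers and $M$ are at most $k^{O(1)}(\|G\|+1)$.*

*The schema and weighting can be computed, and $x$ recovered from $\pi_x$, in time polynomial in $k$, $n$ and the length of $G$.*

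We start from two devices used by Gutin and Wahlström [15]. One step stores about $\log\nu$ bits in its choice of user. A constraint reads this value by comparing the step with a step whose user is fixed.

The difficulty is that we cannot choose the penalty. A counting penalty, for example, cannot distinguish two steps holding values $(a,a')$ from the same steps holding $(a',a)$. This ambiguity disappears if the steps draw their users from disjoint pools, which we call colours. However, we can afford only $\nu^{o(1)}$ colours, whereas $G$ may couple every pair of variables. We therefore rewrite $G$ so that no product joins two variables of the same colour, while adding very few bits. The rewriting uses the idea of a batch code [16].

### 3.1 Separating the Colours

Put $h=q\lceil\log\nu\rceil^2$. A *line* in the grid $[h]^d$ is a set of $h$ points obtained by fixing all coordinates but one. The *colours* are the points and the lines, so there are $L=h^d+dh^{d-1}$ of them. For a point $v$ on a line $\ell$, let $K(v,\ell)$ be the set of colours consisting of $\ell$ itself and the points of $\ell$ other than $v$.

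**Lemma 2.** *For any $e\le d$ points $v_1,\dots,v_e$, not necessarily distinct, there are lines $\ell_i\ni v_i$ such that the sets $K(v_i,\ell_i)$ are pairwise disjoint.*

*Proof.* Choose the lines in turn. There are $d$ lines through the current point $v$, so it suffices to show that each earlier line $\ell'$ rules out at most one of them.

If $v\in\ell'$, every other line through $v$ meets $\ell'$ only in $v$. Thus only $\ell'$ is ruled out.

If $v\notin\ell'$, a line through $v$ is ruled out only if it meets $\ell'$. Two such lines would meet $\ell'$ in points that differ from each other in two coordinates, which is impossible. ∎

We take $N=Jh^d$, with $J$ chosen below. Index the *data variables* as $x_{j,v}$, for $j\in[J]$ and $v\in[h]^d$, and give $x_{j,v}$ colour $v$.

For each $j\in[J]$, line $\ell$ and $a\in[q]$, introduce a *counter* $z_{j,\ell,a}\in\{0,\dots,h\}$ of colour $\ell$. Define
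$$E(x,z)=\sum_{j,\ell,a}\Big(z_{j,\ell,a}-\sum_{v\in\ell}\mathbf 1[x_{j,v}=a]\Big)^2 .$$
For each $x$, exactly one choice $z=z(x)$ gives $E=0$. Every other choice gives $E\ge1$.

Consider a product $\prod_{i=1}^e\mathbf 1[x_{j_i,v_i}=a_i]$ occurring in $G$. Choose lines by Lemma 2, and replace its $i$th factor by
$$z_{j_i,\ell_i,a_i}-\sum_{v\in\ell_i\setminus\{v_i\}}\mathbf 1[x_{j_i,v}=a_i].$$
Doing this for every product gives a function $G^*(x,z)$ with $G^*(x,z(x))=G(x)$. Each new factor has absolute value at most $h$, so $|G^*|\le h^d\|G\|$ everywhere. Put
$$H=G^*+(2h^d\|G\|+1)\,E .$$
Then $H(x,z(x))=G(x)$, and every minimiser of $H$ has $z=z(x)$.

When $H$ is multiplied out, *each term depends on at most $d$ variables, and these have distinct colours*. For $G^*$, this holds because the $i$th factor uses only colours in $K(v_i,\ell_i)$. For $E$, it holds because $d\ge2$ and the variables within each square have distinct colours.

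### 3.2 Steps and Users

We have $\log h=O(\sqrt{\log\nu})$, so $L=\nu^{o(1)}$. Let $b$ be the largest integer with $L(2^b+1)\le\nu/\log\nu$, and put
$$D=2^b,\qquad b'=b-\lceil\log(h+1)\rceil=\log\nu-O(\log h).$$

A data variable occupies $\log q$ bits, and a counter occupies $\lceil\log(h+1)\rceil$ bits. Pack the variables of each colour greedily into groups of at most $b$ bits. All groups, except possibly one per colour, contain at least $b'$ bits. Number the assignments to each group by distinct elements of $[D]$.

Let $r$ be the arity of $f$. The users, steps and policy are as follows.

- For each colour $\gamma$ there are users $u_{\gamma,0},u_{\gamma,1},\dots,u_{\gamma,D}$. There are also $r$ *spare* users.
- Each of these users has $r$ steps, called its *anchors*, for which it alone is authorised.
- Each group of colour $\gamma$ has one step, called a *register* of colour $\gamma$. Its authorised users are those $u_{\gamma,a}$ for which $a$ numbers an assignment to the group.

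No user $u_{\gamma,0}$ is authorised for a register. Authorised plans correspond bijectively to pairs $(x,z)$. Let $\pi_x$ be the plan corresponding to $(x,z(x))$.

We now choose $J$. For large $\nu$, the counters occupy
$$Jdh^{d-1}q\lceil\log(h+1)\rceil=N\cdot\frac{d\lceil\log(h+1)\rceil}{\lceil\log\nu\rceil^2}\le\frac N{\log\nu}$$
bits. The anchors and the exceptional groups account for at most $r(L(D+1)+r)+L\le(r+2)\nu/\log\nu$ steps. Hence the number of steps is at most
$$\Big(1+\frac1{\log\nu}\Big)\frac{N\log q}{b'}+\frac{(r+2)\nu}{\log\nu}.\tag{2}$$

Let $J$ be the largest integer for which (2) is at most $k$. Since $h^d\log q\le\nu\le k$, we get
$$N\log q\ge b'k\big(1-O(1/\log\nu)\big)-h^d\log q\ge k\log\nu-O(k\log h).$$
This is the bound required by Theorem 1.

We have used $L(D+1)+r\le n$ users. Pad the schema to exactly $k$ steps with further anchors, and to exactly $n$ users with users authorised for nothing.

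### 3.3 Constraints and Weights

By Lemma 1, there is a $d$-switch $(Q;p_1,\dots,p_d)$ at which $f$ has difference $\Delta\ne0$. Let $B_i$ be the block of $Q$ containing $p_i$.

For each tuple $y=(y_1,\dots,y_d)$ of registers with distinct colours $\gamma_1,\dots,\gamma_d$, and each $a\in\{0,\dots,D\}^d$, create a constraint with penalty $f$. Fill its positions as follows.

- Position $p_i$ holds the register $y_i$.
- The positions in $B_i\setminus\{p_i\}$ hold distinct anchors of $u_{\gamma_i,a_i}$.
- Each remaining block of $Q$ holds distinct anchors of a spare user, with a different user for each block.

There are $k^{O(1)}$ constraints. Write $f_{y,a}$ for the value of the constraint just described.

Consider an authorised plan, and let $t_i\in[D]$ be the value of $y_i$, meaning that $y_i$ is assigned to $u_{\gamma_i,t_i}$. Since the colours are distinct, position $p_i$ can share a user only with $B_i\setminus\{p_i\}$. Therefore
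$$f_{y,a}=f\big(Q_{\{i\,:\,t_i=a_i\}}\big).$$

Two identities follow. For $a\in[D]^d$ and $I\subseteq[d]$, let $a^I$ agree with $a$ on $I$ and be zero elsewhere. Then
$$\sum_{I\subseteq[d]}(-1)^{d-|I|}f_{y,a^I}=\Delta\prod_{i=1}^d\mathbf 1[t_i=a_i].\tag{3}$$
Indeed, if $t=a$, the left side is the definition of $\Delta$. If $t_i\ne a_i$, the terms cancel in pairs that differ only in whether $i\in I$. Secondly,
$$\sum_{a\in\{0,\dots,D\}^d}f_{y,a}=\sum_{I\subseteq[d]}D^{d-|I|}f(Q_I),\tag{4}$$
and the right side is the same for all authorised plans.

*Proof of Theorem 1.* Each term of $H$ depends on at most $d$ registers, of distinct colours. Adding irrelevant registers of other colours, we may regard it as an integer-valued function of the values of one tuple $y$. It is therefore an integer combination of the products $\prod_i\mathbf 1[t_i=a_i]$.

By (3), the function $|\Delta|H$ is an integer combination of the $f_{y,a}$ on authorised plans. The coefficients have absolute value at most $k^{O(1)}(\|G\|+1)$, since $d$ is fixed and $h$, $D$ and $N$ are polynomially bounded in $k$.

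Add the same integer to the coefficient of every constraint, just enough to make all coefficients positive, and use the results as multipliers. By (4), this changes the weight of every authorised plan by the same amount. Thus $w_C=|\Delta|H+\beta$ on authorised plans, for a constant $\beta$.

Finally, take $M=1+(\max f)\sum_c\lambda_c$. Every unauthorised plan then costs more than every authorised plan. The properties of $H$ give claims 1 and 2 with $\alpha=|\Delta|$, and the bounds above give claim 3. Each part of the construction takes polynomial time. ∎

## 4 The Dichotomy

We apply Theorem 1 twice. A large alphabet gives the bound for linear formulations, and a binary alphabet gives the reduction from Max-$d$-SAT.

### 4.1 The Size of Linear Formulations

The next lemma is a large-alphabet variant of the counting argument of Kaibel and Weltge [19]. For $x\in[q]^N$ and a tuple $Y=(Y_1,\dots,Y_N)$ of subsets of $[q]$, let $\delta(x,Y)$ be the number of indices $i$ with $x_i\notin Y_i$.

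**Lemma 3.** *If a product set $\mathcal X\times\mathcal Y$ contains no pair with $\delta=1$, then it contains at most $2^{qN}$ pairs with $\delta=0$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. For tuples $x'$ and $Y'$ of length $N-1$, put
$$F(x')=\{a:(x',a)\in\mathcal X\},\qquad \mathcal B(Y')=\{B:(Y',B)\in\mathcal Y\},$$
and let $W(Y')$ be the union of the sets in $\mathcal B(Y')$. For $Z\subseteq[q]$, define
$$\mathcal X_Z=\{x':F(x')\cap Z\ne\emptyset\},\qquad\mathcal Y_Z=\{Y':Z\subseteq W(Y')\}.$$

If $(x',Y')\in\mathcal X_Z\times\mathcal Y_Z$, then some $a\in F(x')$ lies in some $B\in\mathcal B(Y')$. Hence $\delta(x',Y')=\delta((x',a),(Y',B))\ne1$. So the induction hypothesis applies to every $\mathcal X_Z\times\mathcal Y_Z$.

Now fix $(x',Y')$ with $\delta(x',Y')=0$ for which $F=F(x')$ and $\mathcal B=\mathcal B(Y')$ are non-empty, and write $W=W(Y')$. No extension of this pair in $\mathcal X\times\mathcal Y$ has $\delta=1$, so $F\subseteq B\subseteq W$ for every $B\in\mathcal B$. The number of extensions is therefore
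$$|F|\,|\mathcal B|\le|F|\,2^{|W|-|F|}\le(2^{|F|}-1)\,2^{|W|-|F|}.$$
The last expression is the number of sets $Z$ with $(x',Y')\in\mathcal X_Z\times\mathcal Y_Z$. Summing over $(x',Y')$ and applying the induction hypothesis gives at most $2^q\cdot2^{q(N-1)}$ pairs. ∎

**Theorem 2.** *Let $\Gamma$ be a language, and consider $\Gamma$-schemas with $k$ steps and $n$ users.*

1. *If every penalty in $\Gamma$ is additive, every schema has a linear formulation of size at most $n3^k$.*
2. *Otherwise, every schema has a linear formulation of size $O(kn\,2^{k\log\nu})$, and, for sufficiently large $\nu$, some schema with $k^{O(1)}$ constraints requires size at least*
$$2^{\,k\log\nu-O(k\sqrt{\log\nu})}.$$
*The lower bound holds even if the formulation need only handle the $A$-flat weightings for one fixed policy $A$.*

*Proof.* *The additive case.* Adding the charges of all constraints to $\omega$ gives a function $\omega'$ with $w(\pi)=\sum_u\omega'(\pi^{-1}(u),u)$. Identify $U$ with $[n]$. Form an acyclic digraph on the pairs $(u,X)$ with $0\le u\le n$ and $X\subseteq S$. For disjoint $X$ and $T$, it has an arc from $(u-1,X)$ to $(u,X\cup T)$ of length $\omega'(T,u)$.

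Plans correspond to paths from $(0,\emptyset)$ to $(n,S)$, with weight equal to length. The polytope of unit flows is the convex hull of these paths. It needs one inequality for each of the $n3^k$ arcs.

*The general upper bound.* At most $\nu^k$ patterns have at most $n$ blocks. For each such pattern $P$, take non-negative variables $\theta_P$ and $\xi_{P,B,u}$, for $B\in P$ and $u\in U$, subject to
$$\sum_P\theta_P=1,\qquad\sum_u\xi_{P,B,u}=\theta_P,\qquad\sum_{B\in P}\xi_{P,B,u}\le\theta_P .$$
Give $\theta_P$ the constraint weight of $P$ as its cost, and give $\xi_{P,B,u}$ the cost $\omega(B,u)$. This is a linear formulation because the bipartite matching polytope is integral.

*The lower bound.* By Proposition 1, some $f\in\Gamma$ has degree at least two. Apply Theorem 1 with $d=2$ and $\log q=\lfloor\sqrt{\log\nu}\rfloor$. Suppose that the resulting schema has a formulation with inequalities $\sigma_1(\xi)\ge0,\dots,\sigma_R(\xi)\ge0$.

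For each $Y$, the function $G_Y(x)=(\delta(x,Y)-1)^2$ is a polynomial of degree at most two. Let $w_Y$ be its weighting. By linear programming duality, there are numbers $\eta_{Y,j}\ge0$ such that
$$\psi_{w_Y}(\xi)-\min_\pi w_Y(\pi)=\sum_{j=1}^R\eta_{Y,j}\,\sigma_j(\xi)\qquad\text{for all }\xi\in K.$$
Evaluating at $\xi_{\pi_x}$, and using claims 1 and 2 of Theorem 1, gives
$$\alpha G_Y(x)=\alpha\min_{x'}G_Y(x')+\sum_{j=1}^R\eta_{Y,j}\,\sigma_j(\xi_{\pi_x}).$$

Each of the $R+1$ terms on the right is non-negative, and is positive on a product set of pairs $(x,Y)$. None of these sets contains a pair with $\delta=1$. Together they cover all $(q2^{q-1})^N$ pairs with $\delta=0$. Lemma 3 gives $R+1\ge(q/2)^N$, and hence
$$\log(R+1)\ge\Big(1-\frac1{\log q}\Big)N\log q\ge k\log\nu-O\big(k\sqrt{\log\nu}\big).\qquad∎$$

The lower bound also applies to dynamic programs that only add and take minima, by the familiar translation of such programs into linear programs (see [22]).

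**Corollary 1.** *Take the schema and policy in the lower bound of Theorem 2. A circuit of binary $\min$ and $+$ gates that computes the optimal weight from the inputs $(\lambda_c)_{c\in C}$ and $M$ has at least $2^{k\log\nu-O(k\sqrt{\log\nu})}$ gates.*

*Proof.* Let the circuit have $s$ gates, and let $\lambda$ be the vector of its $m+1$ inputs. Write $w(\pi)=\langle\lambda,v_\pi\rangle$.

The output is the maximum of $z_{\rm out}$ subject to $z_i\le\lambda_i$ at each input, $z_g\le z_a+z_b$ at each addition gate, and $z_g\le z_a$ and $z_g\le z_b$ at each minimum gate. By duality, it is also the minimum of $\langle\lambda,\eta_{\rm in}\rangle$ over a fixed rational polyhedron with at most $2s+m+1$ inequalities. Here $\eta_{\rm in}$ lists the dual variables of the inputs.

Add variables $\xi\ge\eta_{\rm in}$ and minimise $\langle\lambda,\xi\rangle$ instead. Every $v_\pi$ is a feasible value of $\xi$. Otherwise a non-negative integer vector $\lambda$ would separate it from the feasible values, and $w(\pi)$ would be less than the optimum. We thus have a formulation for $A$-flat weightings of size at most $2s+2m+2$, and $m=k^{O(1)}$. ∎

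### 4.2 Running Time

**Theorem 3.** *Let $\Gamma$ be a language.*

1. *If every penalty in $\Gamma$ is additive, Valued WSP($\Gamma$) can be solved in time $O^*(3^k)$.*
2. *If $2\le d\le\deg\Gamma$, then Max-$d$-SAT on $N$ variables reduces in polynomial time to Valued WSP($\Gamma$) with $k=n\le(1+o(1))N/\log N$ and polynomially bounded flat weights. Consequently, an $O^*(2^{ck\log k})$-time algorithm for these instances solves Max-$d$-SAT on $N$ variables, and Max-Cut on $N$ vertices, in time $O^*(2^{(c+o(1))N})$.*

*Proof.* For the first claim, find a shortest path in the acyclic digraph in the proof of Theorem 2.

For the second, the number of falsified clauses is a polynomial of degree at most $d$ on $[2]^N$. The number of uncut edges of a graph is a polynomial of degree at most two. With $q=2$ and $n=k$, Theorem 1 accommodates at least $k\log k-O(k\log\log k)$ variables. The least $k$ that accommodates $N$ variables is therefore at most $(1+o(1))N/\log N$, and $k\log k\le(1+o(1))N$. An optimal plan yields an optimal assignment. ∎

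## 5 Languages of Bounded Degree

We now show what an upper bound on the degree provides. A single decomposition of the weight function gives both a faster algorithm and a converse to Theorem 1.

Let $d\ge1$ and identify $U$ with $[n]$. A *frame* consists of:

- users $u_1\le\dots\le u_d$;
- disjoint sets $S_0,\dots,S_d$, each of at most $k/(d+1)$ steps;
- an assignment of the remaining steps to $\{u_1,\dots,u_d\}$.

There are at most $n^d(2d+1)^k$ frames. Put $u_0=0$, $u_{d+1}=n+1$ and $U_j=\{u:u_j<u<u_{j+1}\}$. A plan *fits* the frame if it extends the given assignment and maps each $S_j$ into $U_j$. Such a plan is determined by its restrictions $\pi^j:S_j\to U_j$, which may be chosen independently.

**Lemma 4.** *Every plan fits some frame. If $\deg\Gamma\le d$, then on the plans fitting a fixed frame we can write $w=w_0+\dots+w_d$, where $w_j$ does not depend on $\pi^j$.*

*Proof.* Given $\pi$ and $j\in[d]$, let $u_j$ be the least user such that more than $jk/(d+1)$ steps are assigned to users in $[u_j]$. Then each set $S_j=\pi^{-1}(U_j)$ has at most $k/(d+1)$ elements. This proves the first claim.

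Now fix a frame. The authorisation weight is a constant plus a sum of terms, each depending on one restriction. By (1), the constraint weight is an integer combination of products of at most $d$ indicators of the form "all steps in $T$ have the same user". If $T\subseteq S_j$, this indicator depends only on $\pi^j$. If $T$ lies within no $S_j$, it is determined by the frame. So every term ignores at least one of the $d+1$ restrictions, and we group the terms accordingly. ∎

### 5.1 Beating Pattern Enumeration

We adapt the split-and-list method [20, 27]. A *simplex* in a $d$-uniform hypergraph is a set of $d+1$ vertices, any $d$ of which form an edge.

**Theorem 4.** *Let $d\ge2$ and $\deg\Gamma\le d$. Suppose that a simplex in a $d$-uniform hypergraph on $V$ vertices can be detected in time $O(V^\tau)$, where $\tau\ge d$. Then instances of Valued WSP($\Gamma$) whose multipliers and authorisation weights are at most $\Lambda$ can be solved in time*
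$$2^{\frac{\tau}{d+1}k\log k+O(k)}\,(n+m+\Lambda)^{O(1)}.$$

*Proof.* Consider each frame in turn. For each $j$ and each pattern of $S_j$ with at most $|U_j|$ blocks, find a map $S_j\to U_j$ with that pattern and least authorisation weight. As in [8], this is a bipartite matching problem. Let $\mathcal V_j$ be the list of these maps, so $|\mathcal V_j|\le k^{k/(d+1)}$.

Replacing $\pi^j$ by the listed map with the same pattern preserves $w_C$ and does not increase $w_A$. It therefore suffices to minimise $w$ over $\mathcal V_0\times\dots\times\mathcal V_d$.

The functions $w_j$ of Lemma 4 take integer values of absolute value $O((n+m)\Lambda)$. For each vector $(\theta_0,\dots,\theta_d)$ of such values, form a hypergraph on the disjoint union of the lists. A choice of one map from every list except $\mathcal V_j$ is an edge if $w_j$ takes the value $\theta_j$ on it.

The simplices are exactly the listed plans with $w_j=\theta_j$ for all $j$. We select a frame and a vector of least sum for which a simplex exists, and find the simplex by repeatedly halving the lists. Multiplying the detection time by the numbers of frames and vectors gives the bound. ∎

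For $d=2$, a simplex is a triangle, and any $\tau>\mu$ is admissible [17]. The bound $\mu<2.38$ [7] gives time $O^*(2^{0.8k\log k})$ for polynomially bounded weights. The recently announced bound $\mu\le9/4$ [24] would replace $0.8$ by any constant greater than $3/4$.

For every $d\ge3$, Fischer [13, Theorem 1.1] detects a simplex in time $O(V^{(1-\varepsilon_d)(d+1)})$ for some $\varepsilon_d>0$; see also [1, 4]. Thus every language admits time $O^*(2^{ck\log k})$ for some $c<1$ when the weights are polynomially bounded. By Theorem 2, linear formulations admit no such saving for any language containing a non-additive penalty.

### 5.2 The Degree in Theorem 1 Is Optimal

Say that a schema *expresses degree $e$ in $N$ variables* if it has plans $\pi_x$, for $x\in[2]^N$, with the following property. For every polynomial $G$ of degree at most $e$, some weighting and some constants $\alpha>0$ and $\beta$ satisfy $w(\pi_x)=\alpha G(x)+\beta$ for all $x$. This is claim 1 of Theorem 1, with arbitrary weightings allowed.

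**Theorem 5.** *Let $d\ge1$ and $\deg\Gamma\le d$. If a $\Gamma$-schema with $k$ steps and $n\le k$ users expresses degree $d+1$ in $N$ variables, then*
$$N\le\Big(1-\frac1{(d+1)2^d}\Big)k\log n+O(k).$$

*Proof.* The plans $\pi_x$ are distinct, because polynomials of degree one distinguish the points of $[2]^N$. Fix a frame. The plans $\pi_x$ that fit it form a subset $X$ of a product of $d+1$ sets, each of size at most $V=\lceil n^{k/(d+1)}\rceil$.

We claim that $X$ contains no *box*, that is, no product of $d+1$ two-element sets. Suppose it does. By Lemma 4, the alternating sum of $w$ over the box is zero for every weighting. Hence every polynomial of degree at most $d+1$ has alternating sum zero over the corresponding $2^{d+1}$ points of $[2]^N$.

Choose a coordinate on which these points do not all agree, and keep the points that take the less frequent value, breaking ties arbitrarily. After at most $d+1$ such choices, exactly one point remains. The product of the corresponding indicators has degree at most $d+1$ and alternating sum $\pm1$. This contradiction proves the claim.

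Erdős [11] proved that a subset of $[V]^{d+1}$ with no box has $O(V^{d+1-2^{-d}})$ elements. Summing over all frames gives
$$2^N\le n^d(2d+1)^k\cdot O\big(V^{d+1-2^{-d}}\big),$$
and the theorem follows on taking logarithms. ∎

Take $n=k$. By Theorems 1 and 5, a language expresses degree $e\ge2$ in $(1-o(1))k\log k$ variables exactly when its own degree is at least $e$.

## 6 Counting Constraints

We now apply the classification to the constraints studied in [8]. A *counting penalty* has the form $f(P)=\phi(|P|)$, so it depends only on how many users perform the steps in its scope.

**Proposition 2.** *For $d\ge1$, a counting penalty of arity $r$ has degree at most $d$ if and only if $\phi$ agrees on $\{d+1,\dots,r\}$ with a polynomial of degree at most $d$. In particular, it is additive if and only if $\phi$ is affine on $\{2,\dots,r\}$.*

*Proof.* Put $e=d+1$. An $e$-switch whose partition has $j$ blocks exists exactly when $e\le j\le r-e$. Its difference is $\sum_{i=0}^e(-1)^i\binom ei\phi(j+i)$. By Lemma 1, the degree is at most $d$ exactly when all $e$th differences of $\phi$ on $\{e,\dots,r\}$ vanish. This is equivalent to the stated condition. ∎

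The benchmark of [8] uses scopes of five steps. Its at-most-3 and at-least-3 penalties are, respectively,
$$(\phi(1),\dots,\phi(5))=(0,0,0,5,10)\qquad\text{and}\qquad(10^6,1,0,0,0).$$
Both have degree exactly two. The lower bound of Theorem 2 and the reduction of Theorem 3 apply to either penalty alone. Theorem 4 applies with $d=2$ to both together with separation of duty. These are worst-case statements about the penalties, and do not describe the random instances generated in [8].

Proposition 2 and Lemma 1 have three further consequences.

1. *Different penalties would not help.* Take an at-most-$t$ or at-least-$t$ constraint on $r$ steps, with $3\le t<r$. A 2-switch with $t-1$ blocks gives four partitions with $t-1$, $t$, $t$ and $t+1$ blocks. Exactly one of them violates the constraint. So no penalty that is positive exactly on the violations is additive.
2. *For other constraints, the penalty decides.* Require four steps to have four different users. The penalty $(3,2,1,0)$ is additive, whereas $(1,1,1,0)$ has degree two.
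3. *Every positive degree occurs.* For $d\ge1$, the penalty that charges one for violating an at-least-$(d+1)$ constraint on $2d$ steps has degree exactly $d$.

## 7 Related Work

The bound $O^*(2^{k\log k})$ was proved for the decision problem by Cohen et al. [6], for Valued WSP in [8], and for the bi-objective problem in [9]. Crampton, Gutin and Yeo [10] obtained single-exponential time for regular constraints, of which additive penalties are a weighted analogue. The dynamic program for the additive case is the standard one for set partitioning [25]. Our contribution is the converse: every other penalty is hard, in the senses of Theorems 2 and 3.

The closest lower bound is that of Gutin and Wahlström [15]. They reduce $d$-SAT on $(1-o(1))k\log k$ variables to workflows with $k$ steps, using purpose-built constraints of arity at most $2d$. To exclude every exponent below one, they let the arity grow and assume the Strong Exponential Time Hypothesis. We reach the same number of variables with an arbitrary non-additive penalty. For linear formulations, this gives exponent one unconditionally, already at arity four.

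The passage from linear formulations to coverings by product sets is due to Yannakakis [28]. The polynomials $G_Y$ are a large-alphabet form of the unique disjointness inequalities of Fiorini et al. [12]. Combining Theorem 1 with the Boolean bound $1.5^N$ of [19] would give only the exponent $\log1.5$, which is why we use Lemma 3.

Gutin, Kratsch and Wahlström [14] proved a kernelisation dichotomy for well-behaved regular workflow constraints. Thapper and Živný [26] classified finite-valued constraint languages over a fixed finite domain with respect to polynomial time. For Boolean constraints, polynomial degree governs the algorithms of [20] and the compression bounds of Jansen and Włodarczyk [18]. Definition 2 is a counterpart of that degree for partitions, in which interacting blocks are counted in place of interacting variables.

The reported subexponential algorithms for 3-SAT extend to Max-$d$-SAT with linearly many clauses [21]. Theorem 3 places no restriction on the number of clauses, and we know of no subexponential algorithm in that generality.

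## 8 Concluding Remarks

For a finite language of scalable user-independent penalties, with arbitrary authorisation weights, additivity decides whether a linear formulation can substantially improve on the enumeration of patterns. Additive penalties need size $O^*(3^k)$. A single non-additive penalty forces size $2^{(1-o(1))k\log k}$ in the worst case once there are $k$ users.

For unrestricted algorithms, we have proved a reduction and not an unconditional lower bound. For a language of degree $d\ge2$ and polynomially bounded weights, the best constant in front of $k\log k$ is at least the exponent of Max-$d$-SAT and at most $\tau/(d+1)$. We do not know whether this constant depends only on the degree.

Finally, Theorem 1 relies on cancellation between penalties, so it concerns exact optimisation. It does not classify approximation, or the problem of deciding whether the optimal weight is zero.

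## References

[1] J. Alman, B. Li, N. Pant, K. Pratt and R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

[2] G. Braun, S. Pokutta and D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. *STOC*, 2015.

[3] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 2016.

[4] T. M. Chan, R. Itakura, Z. Ma and Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.

[5] Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

[6] D. Cohen, J. Crampton, A. Gagarin, G. Gutin and M. Jones. Iterative plan construction for the workflow satisfiability problem. *J. Artif. Intell. Res.* 51, 2014.

[7] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9, 1990.

[8] J. Crampton, G. Gutin and D. Karapetyan. Valued workflow satisfiability problem. *SACMAT*, 2015. arXiv:1501.07814.

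[9] J. Crampton, G. Gutin, D. Karapetyan and R. Watrigant. The bi-objective workflow satisfiability problem and workflow resiliency. arXiv:1512.07019, 2015.

[10] J. Crampton, G. Gutin and A. Yeo. On the parameterized complexity and kernelization of the workflow satisfiability problem. *ACM Trans. Inf. Syst. Secur.* 16, 2013.

[11] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.

[12] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.

[13] N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

[14] G. Gutin, S. Kratsch and M. Wahlström. Polynomial kernels and user reductions for the workflow satisfiability problem. arXiv:1409.7261, 2014.

[15] G. Gutin and M. Wahlström. Tight lower bounds for the workflow satisfiability problem based on the Strong Exponential Time Hypothesis. arXiv:1508.06829, 2015.

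[16] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. *STOC*, 2004.

[17] A. Itai and M. Rodeh. Finding a minimum circuit in a graph. *SIAM J. Comput.* 7, 1978.

[18] B. M. P. Jansen and M. Włodarczyk. Optimal polynomial-time compression for Boolean Max CSP. *ESA*, 2020.

[19] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53, 2015.

[20] A. Lincoln, V. Vassilevska Williams and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *SODA*, 2018.

[21] R. Majdoddin. Lowered crossover points of Anthropic's subexponential 3-SAT algorithm. arXiv:2610.41622, 2026.

[22] R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38, 1990.

[23] OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

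[24] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, October 2026.

[25] M. H. Rothkopf, A. Pekeč and R. M. Harstad. Computationally manageable combinational auctions. *Management Sci.* 44, 1998.

[26] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *J. ACM* 63, 2016.

[27] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348, 2005.

[28] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
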